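# A Short Proof of Mean Convergence for Recursive Least Squares Approximate Policy Iteration with Continuous State and Action Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In this paper, we give a short proof of the theorem of Ma and Powell that approximate policy iteration converges in the mean when its mean evaluation errors vanish. The proof bounds one scalar in terms of itself and needs no preliminary policy improvement lemma. A second elementary inequality, valid on every sample path, gives the application to recursive least squares. The original argument for that application assumes that the estimates are bounded. We show that this can fail, and we prove the application without it.**

## I. INTRODUCTION

Approximate policy iteration (API) alternates between estimating the value of a policy and replacing the policy by one that is greedy for the estimate. Ma and Powell [1] study this scheme in continuous state and action spaces. Their main theorem [1, Theorem 4.2] states that the estimates converge in the mean to the optimal value function when the mean evaluation errors vanish. They also prove that recursive least squares (RLS) evaluation is consistent for a fixed policy [1, Theorem 4.1], and they combine the two results to treat their algorithm RLSAPI [1, Corollary 4.1].

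We prove all three statements, under the same numbers, using two observations. For the outer loop, we compare the value of the new policy directly with one Bellman update of the value of the old policy. The gap between them satisfies an inequality that can be solved at once. For the inner loop, we apply $2ab\le a^2+b^2$ to consecutive samples. This bounds the sample matrix from below on every path, so its limit never has to be identified or inverted.

Both theorems are obtained at full strength and under fewer hypotheses. The corollary requires care. Its proof in [1] infers bounded estimates from compactness of the state space, but for a large initial RLS matrix the estimates can have infinite mean at every sample size. We prove the corollary for a small initial matrix, which is the choice recommended in [1]. A stopping rule covers the other initial matrices.

Section II discusses earlier proofs, and section III sets up the problem and the algorithm. Section IV proves the three results; the main theorem there depends only on section III-B. Section V treats an initial matrix prescribed in advance, section VI gives the counterexample, and section VII concludes.

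## II. LITERATURE REVIEW

The relevant work falls into three groups: 1) error propagation in API, 2) least squares policy evaluation, and 3) moments of least squares estimates.

### A. Error propagation in approximate policy iteration

[2, Section 6.2] proves the classical API error bound in two stages, and [1] follows it. The first stage shows that the new policy is not much worse than the old one. The second uses this to show progress toward the optimum. [3, Section 2.4.1] gives a compact version for monotone contractions and is the closest earlier proof. [4], [5] work instead with the resolvent of the transition matrix, and [6] tracks three error quantities to cover modified policy iteration.

Our recursion (10) is the known one from [2], [3]. The simplification lies in its derivation, which omits the first stage and uses no resolvent or iterated operator. Bounding a loss in terms of itself is the device used in [7] for a policy that is greedy for an approximation of the optimal value, and it also appears in [2]. We apply it to a different gap.

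### B. Least squares policy evaluation

[8] introduces the estimator and analyzes it through instrumental variables. [1] takes the same route and inverts the limiting correlation matrix when $\gamma<1/F$, where $F$ is the number of basis functions. Larger discount factors are handled there by merging transitions. [9], [10] show that the limiting matrix is positive definite for every $\gamma<1$. [11] gives a pathwise contraction argument for a variant that drops the last successor feature, and obtains finite-sample bounds under mixing assumptions. Our lemma 4.1 is a form of these positivity arguments in which the boundary term is kept and absorbed by the initial matrix.

### C. Moments of least squares estimates

It is classical that instrumental variable estimators can lack a mean [12]. Section VI is an instance of this phenomenon. Section V uses the Gaussian mixture method of [13], [14], and its stopping rule plays the role that truncation plays in [11]. Figure 1 compares the proofs.

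| Step | Argument in [1] | Argument in section IV |
|---|---|---|
| Outer loop | Two-stage argument of [2] | One self-bounding inequality |
| Fixed policy | Instrumental variables, limiting matrix, merged transitions | One pathwise inequality and laws of large numbers |
| Mean evaluation error | Asserted boundedness | The same pathwise inequality |

Fig. 1. Ingredients of the two proofs

## III. ALGORITHM AND RELATED PRELIMINARIES

We write $\|\cdot\|$ for the sup norm of a function and $|\cdot|$ for the Euclidean norm of a vector.

### A. Markov decision process

The setting is that of [1]. The state and action spaces are compact, the discount factor is $\gamma\in(0,1)$, and the contribution $C(s,x)$ is bounded. As in [1], the maxima below are attained and the Bellman operators act on bounded continuous functions. Fix $K>0$ with $|C|\le(1-\gamma)K$. Every policy value $V^\pi$ and the optimal value $V^*$ are then bounded by $K$ in absolute value.

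### B. Contraction operators

With $s'$ denoting the next state, let

$$M_\pi f(s)=C(s,\pi(s))+\gamma\,\mathbb E[f(s')\mid s,\pi(s)],$$

$$Mf(s)=\max_x\{C(s,x)+\gamma\,\mathbb E[f(s')\mid s,x]\}.$$

Expectations and maxima preserve order and commute with adding a constant. Hence, for $T=M$ or $T=M_\pi$ and every real $a$,

$$f\le g+a\quad\Longrightarrow\quad Tf\le Tg+\gamma a. \tag{1}$$

The only other facts we need are Bellman's equations [15] and two inequalities that hold by definition:

$$M_\pi V^\pi=V^\pi,\qquad MV^*=V^*,\qquad M_\pi f\le Mf,\qquad V^\pi\le V^*. \tag{2}$$

### C. Post-decision state variable

Let $y(s,x)$ be the state just after decision $x$ is taken in state $s$. Define

$$Pf(y)=\mathbb E[f(s')\mid y],\qquad R_\pi h(s)=C(s,\pi(s))+\gamma h(y(s,\pi(s))),$$

$$Rh(s)=\max_x\{C(s,x)+\gamma h(y(s,x))\}.$$

Then $M_\pi=R_\pi P$ and $M=RP$. The post-decision values are $J^\pi=PV^\pi$ and $J^*=PV^*$, so $V^\pi=R_\pi J^\pi$ and $V^*=RJ^*$. It follows that (1) and (2) also hold with $PR_\pi,PR,J^\pi,J^*$ in place of $M_\pi,M,V^\pi,V^*$.

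### D. Markov chains with continuous state space

Under a fixed policy $\pi$, the post-decision states $y_1,y_2,\dots$ form a Markov chain. Let $C_i$ be the contribution earned between $y_i$ and $y_{i+1}$. The following assumption is used only for the RLS results.

**Assumption 3.1:** For each policy $\pi$, the chain is positive Harris with invariant probability $\mu$, and $J^\pi=\phi^T\theta^*$ for a known vector $\phi$ of $F$ measurable basis functions. Moreover, $|\phi|\le c$ and $\int\phi\phi^Td\mu$ is positive definite. All these objects may depend on $\pi$.

The continuous orthonormal bases of [1] meet these requirements. Put $\phi_i=\phi(y_i)$ and

$$G_m=\sum_{i=1}^m\phi_i\phi_i^T,\qquad \xi_i=C_i+\gamma J^\pi(y_{i+1})-J^\pi(y_i),\qquad Z_m=\sum_{i=1}^m\phi_i\xi_i.$$

Let $\ell_m$ be the least eigenvalue of $G_m$. We have $|\xi_i|\le2K$, and by Bellman's equation $\xi_i$ has mean zero given the history up to $y_i$. Thus $Z_m$ is a martingale with increments bounded by $2Kc$.

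We use two standard laws of large numbers. For a positive Harris chain with any initial law, the time average of a bounded measurable function converges almost surely to its $\mu$-integral [16, Theorem 17.1.7]. A martingale with bounded increments is almost surely $o(m)$, by the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Together with orthogonality of martingale increments, these give

$$\lim_m\frac{\ell_m}{m}>0\ \text{ a.s.},\qquad \frac{Z_m}{m}\to0\ \text{ a.s.},\qquad \mathbb E|Z_m|^2\le4K^2c^2m. \tag{3}$$

### E. Algorithm details

An inner loop of RLSAPI starts from a vector $\theta_0$ and an invertible matrix $B_0$, normally $\beta I$ with $\beta>0$ small. With $\psi_m=\phi_m-\gamma\phi_{m+1}$, it computes

$$B_m=B_{m-1}-\frac{B_{m-1}\phi_m\psi_m^TB_{m-1}}{1+\psi_m^TB_{m-1}\phi_m},\qquad \theta_m=\theta_{m-1}+B_m\phi_m(C_m-\psi_m^T\theta_{m-1}). \tag{4}$$

This is the recursion of [1], since $B_m\phi_m=B_{m-1}\phi_m/(1+\psi_m^TB_{m-1}\phi_m)$. Outer iteration $n$ runs (4) for $m_n$ steps under $\pi_n$ and sets $\hat J_n=\phi^T\theta_{m_n}$. It then chooses $\pi_{n+1}$ with $R_{\pi_{n+1}}\hat J_n=R\hat J_n$. The associated pre-decision estimate is $R_{\pi_n}\hat J_n$.

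Let $A_m=B_0^{-1}+\sum_{i=1}^m\phi_i\psi_i^T$. By the Sherman–Morrison formula, (4) is defined up to step $m$ exactly when $A_1,\dots,A_m$ are invertible, and then $B_m=A_m^{-1}$. Multiplying the update of $\theta_m$ by $A_m$ gives $A_m\theta_m=A_{m-1}\theta_{m-1}+\phi_mC_m$. Since $\xi_i=C_i-\psi_i^T\theta^*$, the error $\Delta_m=\theta_m-\theta^*$ satisfies

$$A_m\Delta_m=B_0^{-1}\Delta_0+Z_m. \tag{5}$$

## IV. CONVERGENCE RESULTS AND PROOFS

We treat the inner loop first and the outer loop second.

### A. Almost sure convergence for a fixed policy

Let $\lambda=\min_{|u|=1}u^TB_0^{-1}u$, so that $\lambda=1/\beta$ when $B_0=\beta I$.

**Lemma 4.1 (Pathwise lower bound):** On every sample path, for all $m$ and $u\in\mathbb R^F$,

$$u^TA_mu\ge(1-\gamma)\,u^TG_mu+(\lambda-c^2/2)|u|^2. \tag{6}$$

*Proof:* Put $a_i=u^T\phi_i$. From $2a_ia_{i+1}\le a_i^2+a_{i+1}^2$ we get

$$\sum_{i=1}^ma_i(a_i-\gamma a_{i+1})\ge(1-\gamma)\sum_{i=1}^ma_i^2-\frac\gamma2a_{m+1}^2.$$

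Now use $a_{m+1}^2\le c^2|u|^2$ and add $u^TB_0^{-1}u\ge\lambda|u|^2$. ∎

In particular, if $B_0=\beta I$ with $\beta c^2\le1$, then every $A_m$ is invertible and no denominator in (4) vanishes. Taking $u=\Delta_m$ in (6) and using (5) and the Cauchy–Schwarz inequality, we obtain

$$|\Delta_m|\le\frac{|B_0^{-1}\Delta_0|+|Z_m|}{(1-\gamma)\ell_m+\lambda-c^2/2} \tag{7}$$

whenever the denominator is positive.

**Theorem 4.1 (Almost sure convergence for a fixed policy):** Let assumption 3.1 hold, and suppose that almost surely no denominator in (4) vanishes. Then $\theta_m\to\theta^*$ almost surely, for every $\gamma\in(0,1)$ and every initial law.

*Proof:* By (3), the numerator in (7) is $o(m)$ and the denominator grows linearly. ∎

### B. Mean convergence of RLSAPI

We now prove the main theorem. As in [1], policy updates are exact. Expectations are taken over the whole run, and the inner loops may have any initial laws. This includes the invariant initial laws indicated in [1] by the notation $\mathbb E_{\mu_{\hat\pi_n}}$.

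**Theorem 4.2 (Mean convergence of an API algorithm):** Let $\pi_n$ be random policies and $\hat V_n$ random value estimates such that, for all $n\ge0$,

$$M_{\pi_{n+1}}\hat V_n=M\hat V_n,\qquad \mathbb E\|\hat V_n-V^{\pi_n}\|\le\epsilon_n<\infty.$$

If $\epsilon_n\to0$, then

$$\mathbb E\|\hat V_n-V^*\|\to0\qquad\text{and}\qquad\mathbb E\|V^{\pi_n}-V^*\|\to0. \tag{8}$$

The same holds for the post-decision operators and values.

*Proof:* Fix a sample path, and put $e_n=\|\hat V_n-V^{\pi_n}\|$ and $d_n=\|V^*-V^{\pi_n}\|$. Write $U=V^{\pi_n}$ and $W=V^{\pi_{n+1}}$, and consider the finite number

$$b=\sup\,(MU-W).$$

Since $U=M_{\pi_n}U\le MU\le W+b$, we have $\hat V_n\le W+b+e_n$. Therefore, by (1) and (2),

$$MU\le M\hat V_n+\gamma e_n=M_{\pi_{n+1}}\hat V_n+\gamma e_n\le W+\gamma(b+2e_n). \tag{9}$$

Thus $b\le\gamma(b+2e_n)$, that is, $b\le2\gamma e_n/(1-\gamma)$. Now $W\le V^*=MV^*\le MU+\gamma d_n\le W+b+\gamma d_n$, so

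$$d_{n+1}\le\gamma d_n+\frac{2\gamma}{1-\gamma}\,e_n. \tag{10}$$

Let $L=\limsup_n\mathbb E d_n$, which is at most $2K$. Taking expectations in (10) gives $L\le\gamma L$, so $L=0$. Finally, $\mathbb E\|\hat V_n-V^*\|\le\epsilon_n+\mathbb Ed_n\to0$. Only (1) and (2) were used, so the post-decision case is identical. ∎

The statement in [1] also assumes positive Harris chains and $\sum_{i<n}\gamma^{n-1-i}\epsilon_i\to0$. Neither assumption is needed here.

**Corollary 4.1 (Mean convergence of RLSAPI):** Let assumption 3.1 hold, and let $\epsilon_n>0$ tend to zero. One can choose each length $m_n$ before the $n$-th inner loop begins so that RLSAPI, with $B_0=m_n^{-1/2}I$ in that loop, is well defined and satisfies $\mathbb E\|\hat J_n-J^{\pi_n}\|\le\epsilon_n$. Consequently $\mathbb E\|\hat J_n-J^*\|\to0$, and (8) holds for $\hat V_n=R_{\pi_n}\hat J_n$.

*Proof:* Condition on the history before loop $n$, which fixes the policy and $\theta_0$. For $m\ge c^4$, consider a loop of length $m$ with $\beta=m^{-1/2}$. Then $\beta c^2\le1$, so (4) is well defined, and (7) gives

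$$|\Delta_m|\le\Big(|\Delta_0|+\frac{|Z_m|}{\sqrt m}\Big)q_m,\qquad q_m=\frac1{1/2+(1-\gamma)\ell_m/\sqrt m}.$$

Here $0<q_m\le2$, and $q_m\to0$ almost surely by (3). By the Cauchy–Schwarz inequality, (3) and bounded convergence,

$$\mathbb E\|\phi^T\theta_m-J^{\pi_n}\|\le c\,(|\Delta_0|+2Kc)\,(\mathbb Eq_m^2)^{1/2}\to0.$$

Let $m_n$ be the first $m\ge c^4$ for which this conditional mean is at most $\epsilon_n$. Averaging over the history and applying theorem 4.2 shows that $\|\hat J_n-J^*\|$ and $\|J^{\pi_n}-J^*\|$ tend to zero in the mean.

For the pre-decision values, recall that $R_{\pi_n}\hat J_{n-1}=R\hat J_{n-1}$ and $V^*=RJ^*$. Hence, for any $h$,

$$\|R_{\pi_n}h-V^*\|\le\gamma\|h-\hat J_{n-1}\|+\gamma\|\hat J_{n-1}-J^*\|.$$

Taking $h=\hat J_n$ and $h=J^{\pi_n}$ gives (8). ∎

## V. EXTENSION TO A PRESCRIBED INITIAL MATRIX

Section IV does not depend on this section. There the small constant $\beta$ was chosen together with the loop length. We now show that the conclusions of corollary 4.1 also hold when $B_0$ is given first. As before, it suffices to make the mean error of a single inner loop arbitrarily small.

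### A. Arbitrary initial matrix with a stopping rule

**Proposition 5.1:** Under the hypotheses of theorem 4.1, let $\tau_k$ be the first $m\ge k$ with $\|\phi^T\theta_m\|\le2K$. Then $\tau_k<\infty$ almost surely, and $\mathbb E\|\phi^T\theta_{\tau_k}-J^\pi\|\to0$ as $k\to\infty$.

*Proof:* By theorem 4.1, $\|\phi^T\theta_m-J^\pi\|\to0$ almost surely. Since $\|J^\pi\|\le K$, each $\tau_k$ is finite. The error at time $\tau_k$ is at most $3K$ and tends to zero almost surely, so bounded convergence applies. ∎

### B. Small initial matrix with a preset length

The next result is the claim made in the proof of [1, Corollary 4.1], read literally: $\beta$ is a small constant, the chain is stationary, and the length is preset.

**Proposition 5.2:** Let assumption 3.1 hold, let $y_1$ have law $\mu$, and let $B_0=\beta I$ with $\beta c^2\le1$. Then $\liminf_m\mathbb E|\Delta_m|=0$.

*Proof:* Put $H_m=\lambda I+G_m$, $Q_m=Z_m^TH_m^{-1}Z_m$ and $\kappa=(1-\gamma)/2$. By (6), $u^TA_mu\ge\kappa u^TH_mu$. With (5), this gives $\kappa|H_m^{1/2}\Delta_m|\le\sqrt\lambda\,|\Delta_0|+\sqrt{Q_m}$, and hence

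$$\kappa|\Delta_m|\le|\Delta_0|+\sqrt{\beta Q_m}.$$

It suffices to bound $\mathbb EQ_m$ along a subsequence. On that subsequence $\Delta_m$ is bounded in $L^2$ and tends to zero almost surely, so it tends to zero in $L^1$.

We compare two consecutive blocks of $m$ samples. Let

$$H=H_m,\qquad H'=\lambda I+G_{2m}-G_m,\qquad Z'=Z_{2m}-Z_m,\qquad\sigma=2K.$$

By stationarity, $(H',Z')$ has the law of $(H,Z_m)$. Hoeffding's lemma states that $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for a centered variable with $|\xi|\le\sigma$. Applying it conditionally at each step of the second block gives, for every $u$,

$$\mathbb E\big[\exp(u^TZ'-\sigma^2u^TH'u/2)\mid H\big]\le1.$$

For an integer $j\ge1$, integrate over $u$ against the centered Gaussian law with covariance $(\sigma^2e^{-j}H)^{-1}$. This yields $\mathbb EN_j\le1$, where

$$N_j=\Big(\frac{\det(e^{-j}H)}{\det(e^{-j}H+H')}\Big)^{1/2}\exp\Big(\frac{Z'^T(e^{-j}H+H')^{-1}Z'}{2\sigma^2}\Big).$$

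Let $\rho=\det(H+H')/\det H'$ and $\nu=\lceil\log\rho\rceil$. We have $\rho=\prod_i(1+t_i)$, where $t_i>0$ are the eigenvalues of $H'^{-1/2}HH'^{-1/2}$. Thus $\nu\ge1$ and $H\preceq\rho H'$, so $e^{-\nu}H+H'\preceq2H'$. It follows that

$$\log(2^{-\nu}N_\nu)\ge\frac{Z'^TH'^{-1}Z'}{4\sigma^2}+\frac12\log\frac{\det H}{\det H'}-(F+1)\nu.$$

For fixed $m$ all these terms are bounded. The left side has nonpositive mean by Jensen's inequality, because $\mathbb E[2^{-\nu}N_\nu]\le\sum_{j\ge1}2^{-j}\mathbb EN_j\le1$. The determinant term has mean zero by stationarity. Therefore

$$\mathbb EQ_m\le4\sigma^2(F+1)(1+\mathbb E\log\rho).$$

Finally, put $f(m)=\mathbb E\log\det H_m$. Since $H+H'\preceq2H_{2m}$,

$$\mathbb E\log\rho\le F\log2+f(2m)-f(m).$$

Also $f(2^k)\le F\log(\lambda+2^kc^2)=kF\log2+O(1)$. As $\log2<1$, we must have $f(2m)-f(m)\le F$ for infinitely many $m=2^k$. For these $m$, $\mathbb EQ_m\le4\sigma^2(F+1)(2F+1)$. ∎

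## VI. A COUNTEREXAMPLE

We show that the corollary of [1] cannot hold with both an arbitrary $\beta$ and preset lengths.

Fix $\beta>0$ and $\gamma\in(0,1)$. Take the state space $[0,1]$, a single action, $y(s,x)=s$ and $C=0$. Let the successive states be independent and uniform. Use the single basis function $\phi(y)=cy^k$ with $c=\sqrt{2k+1}$, where the integer $k\ge1$ is large enough that $\beta\gamma^2c^2>4$. The chain is positive Harris, $\phi$ is continuous with $\int\phi^2d\mu=1$, and $\theta^*=0$. The condition $\gamma<1/F$ also holds.

Start from $\theta_0=1$ and $B_0=\beta$. For $m\ge1$ we can write $A_m=a-\gamma\phi_m\phi_{m+1}$, where $a$ is a continuous function of $y_1,\dots,y_m$. Since $\phi_m>0$ almost surely and $\phi_{m+1}$ is independent of the past and has no atoms, $A_m\ne0$ almost surely. All hypotheses of [1, Theorem 4.1] therefore hold. By (5),

$$\theta_m=\frac1{\beta\gamma\phi_m\,(r-\phi_{m+1})},\qquad r=\frac a{\gamma\phi_m}.$$

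At the point where $y_1=\dots=y_{m-1}=0$ and $\phi_m=\gamma c/2$, we have

$$r=\frac c2+\frac2{\beta\gamma^2c}\in(0,c).$$

By continuity, $r\in(0,c)$ with positive probability. Given $y_1,\dots,y_m$, the variable $\phi_{m+1}$ has a positive continuous density on $(0,c)$, and $1/|r-t|$ is not integrable near $t=r$. Hence

$$\mathbb E\|\phi\,\theta_m-J^*\|=c\,\mathbb E|\theta_m|=\infty\qquad\text{for every }m\ge1.$$

The example does not affect theorem 4.2. It shows only that the hypothesis of that theorem can fail for RLS with a large initial matrix.

## VII. CONCLUSION AND DISCUSSIONS

The mean convergence theorem of [1] follows from the single chain of inequalities (9), which uses only the order properties of the Bellman operators. The pathwise bound (6) gives the application to RLSAPI for every discount factor, with no mixing rate and no change to the recursion.

As in [1], suitable loop lengths are shown to exist but are not given explicitly, since positive Harris recurrence supplies no rate. We have not revisited the Chebyshev extension in [1, Section V]. Theorem 4.2 applies to it, and to any other evaluation method, once its mean errors are known to vanish.
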